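# Exact Image Restoration by a Single Minimum Cut: A Short Proof for Levelable and Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darbon and Sigelle showed that a Markov Random Field with arbitrary data terms and levelable or convex priors is minimized exactly by one minimum cut, a finite local penalty keeping the level sets nested. We give one short proof for both classes of priors. It needs neither the closed form of levelable functions nor a summation of the energy over levels. Exactness follows from one inequality, obtained by filling the gaps in a family of sets that is not nested. The penalty values originally stated are too small: we give a counterexample, and our proof supplies a correct value. Last, we justify level-by-level minimization of convex levelable energies without any stochastic argument.

**Keywords:** total variation, level sets, levelable functions, convex priors, graph cuts, exact penalty

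## 1. Introduction

Total variation can be minimized exactly because it splits over the level sets of an image. Darbon and Sigelle [6] carried this approach over to energies

$$E(u)=\sum_s g_s(u_s)+\sum_{(s,t)}U_{st}(u_s,u_t), \tag{1}$$

where the data terms $g_s$ are arbitrary and the priors $U_{st}$ are levelable or convex. Their main theorem [6, Propositions 8–13] treats the level sets as free binary variables and charges a finite, locally computed penalty for each failure of nesting. It states that the resulting energy is a cut function whose minimizers are the level sets of global minimizers of $E$. We prove this theorem from first principles.

First we read one sign condition, submodularity, directly from the definition of each class of priors. Ishikawa [7] treated convex priors with arcs of infinite capacity. That submodularity suffices for a reduction to minimum cut is known from Zalesky [13], Schlesinger and Flach [10], and Darbon [5]. These are the closest earlier works.

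Then we pass to binary variables by a substitution, and prove exactness by a rounding inequality. The substitution is not new. It is the domain-wall encoding of Chancellor [4], and it amounts to reading level sets as cumulative distribution functions, as Bach does [1]. The passage from a quadratic polynomial to a graph is classical [8, 9]. For linear priors, a finite local constant appears on a different graph in Boykov *et al.* [2]. To our knowledge, the rounding inequality and the direct treatment of levelable priors are new.

Last we treat convex levelable energies [6, Proposition 7] by a union and intersection argument in the manner of Topkis [11], which Chambolle [3] used for total variation.

Section 2 fixes notation and Section 3 gives the sign condition. Section 4 contains the main theorem, the correction of the penalty and a comparison with earlier proofs. Section 5 deals with level-by-level minimization. Proofs are in the Appendices, and none relies on a cited result.

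## 2. Recalls

An image $u$ assigns a grey level $u_s\in\mathcal L=\{0,\dots,L-1\}$, with $L\ge2$, to each site $s$ of a finite set $S$. The cliques $(s,t)$ are the edges of any simple graph on $S$, each taken with one orientation. Unless stated otherwise, $k,l$ range over $\mathcal L$ and the levels $\lambda,\mu$ range over $\{0,\dots,L-2\}$.

**Definition 1** ([6]). A function of grey levels $k,l,\dots$ is *levelable* if it has the form $\sum_{\nu\in\mathcal L}\psi(\nu,\mathbb 1_{\nu<k},\mathbb 1_{\nu<l},\dots)$.

We assume that each prior $U=U_{st}$ satisfies one of the following conditions. The choice may vary with the clique, and symmetry is not required.

**A1.** $U$ is levelable, and $U(k,l)\ge U(l,l)$ for all $k,l$.

**A2.** $U(k,l)=V(k-l)$ with $V$ convex, that is, $V(d-1)+V(d+1)\ge2V(d)$ for $|d|\le L-2$.

An *array* is a family $x$ of bits $x_s^\lambda\in\{0,1\}$. Each column $x_s$ is padded with the constants $x_s^{-1}=0$ and $x_s^{L-1}=1$. The array of level sets of an image, and the image reconstructed from an array, are

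$$\chi(u)_s^\lambda=\mathbb 1_{u_s\le\lambda},\qquad \rho(x)_s=\min\{k: x_s^k=1\}.$$

A *gap* is a run of zeros between two ones in a column:

$$x_s^{j-1}=1,\quad x_s^{j}=\dots=x_s^{k-1}=0,\quad x_s^k=1\qquad(1\le j<k\le L-1). \tag{2}$$

The number of gaps is

$$N(x)=\sum_s\sum_{\lambda=0}^{L-3}x_s^\lambda\,(1-x_s^{\lambda+1}). \tag{3}$$

Filling all gaps with ones turns $x$ into $\chi(\rho(x))$. In particular, the arrays without gaps are exactly the arrays $\chi(u)$.

## 3. A Common Property of Levelable and Convex Priors

For a prior $U=U_{st}$ define

$$c_{st}(\lambda,\mu)=\big[U(\lambda+1,\mu)-U(\lambda,\mu)\big]-\big[U(\lambda+1,\mu+1)-U(\lambda,\mu+1)\big]. \tag{4}$$

**Proposition 1.** *Under A1 or A2, $c_{st}(\lambda,\mu)\ge0$. Under A1, it vanishes for $\lambda\ne\mu$.*

The proof is in Appendix A. The main theorem uses nothing else about the priors, so it holds for all priors with $c_{st}\ge0$.

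## 4. Exact Minimization with Arbitrary Data Terms

### 4.1. Reformulation on Binary Variables

Put $p_s(k)=x_s^k-x_s^{k-1}$ and

$$Q(x)=\sum_s\sum_k g_s(k)\,p_s(k)+\sum_{(s,t)}\sum_{k,l}U_{st}(k,l)\,p_s(k)\,p_t(l).$$

If $x=\chi(u)$, then $p_s(k)=\mathbb 1_{u_s=k}$. Hence

$$Q(\chi(u))=E(u). \tag{5}$$

The bit $x_s^\lambda$ occurs only in $p_s(\lambda)$, with sign $+$, and in $p_s(\lambda+1)$, with sign $-$. So the coefficient of $x_s^\lambda x_t^\mu$ in $Q$ is $-c_{st}(\lambda,\mu)$, and

$$Q=T-B,\qquad T\text{ affine},\qquad B(x)=\sum_{(s,t)}\sum_{\lambda,\mu}c_{st}(\lambda,\mu)\,x_s^\lambda x_t^\mu. \tag{6}$$

The penalized energy is $E_\alpha=Q+\alpha N$.

### 4.2. Rounding and Minimization by a Cut

Let $W_s(k)$ be the energy of the image equal to $k$ at $s$ and to $L-1$ elsewhere. Set

$$\alpha_0=\max_{s}\ \max_{1\le j\le k\le L-1}\big(W_s(j)-W_s(k)\big)\ \ge 0.$$

Each difference involves only $g_s$ and the cliques containing $s$, so $\alpha_0$ is computed locally.

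**Proposition 2.** *Every array $x$ satisfies $E(\rho(x))\le Q(x)+\alpha_0N(x)$.*

The reason is that filling a gap cannot lower $B$, and raises $T$ by at most $\alpha_0$. The proof is in Appendix B.

**Theorem.** *Let the data terms be arbitrary, let each prior satisfy A1 or A2, and let $\alpha>\alpha_0$.*

*(a) Up to an additive constant, $E_\alpha$ is the cut function of a graph with non-negative capacities. Its nodes are a source, a sink and the $|S|(L-1)$ pairs $(s,\lambda)$. A levelable prior joins only nodes of the same level.*

*(b) The minimizers of $E_\alpha$ are exactly the arrays $\chi(u)$ for which $u$ is a global minimizer of $E$.*

The proof is in Appendix C.

### 4.3. Notes on the Penalty

The function $E_\alpha$ is, up to a constant, the penalized energy of [6, Eqs. (20) and (22)]. Indeed, the unpenalized binary energies of [6] are affine in each column, since $|a-b|=a+b-2ab$ on bits. Such a function is determined by its values on arrays without gaps, because each column is the affine combination $x_s=\sum_kp_s(k)\,(\mathbb 1_{k\le\lambda})_\lambda$. On those arrays it agrees with $E$, hence with $Q$, up to a constant.

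Our threshold differs from those of [6, Propositions 10 and 13], and **those two thresholds are false as stated**. Take $L=256$, a 4-connected grid, $U_{st}(k,l)=|k-l|$ and $g_s(k)=\min(k,255-k)$. The two propositions ask for $\alpha>5$ and $\alpha>7$ respectively. Let $x_s^\lambda=\mathbb 1_{\lambda\le127}$ at every site. The priors contribute $\sum_\lambda|x_s^\lambda-x_t^\lambda|=0$, and each column has one gap. Therefore

$$E_\alpha(x)=\sum_s\big(g_s(0)-g_s(128)+g_s(255)+\alpha\big)=|S|\,(\alpha-127).$$

This is negative for $\alpha=8$, whereas $E\ge0$. So every minimizer of $E_8$ has a gap.

The argument of [6, Appendix F] flips a single bit, which may shorten a gap without removing it. Zaborniak and Stege [12, Lemma 2] note the same phenomenon for domain-wall encodings.

If the priors are set to zero in this example, then $\alpha_0=127$ and every $\alpha<127$ fails. Thus $\alpha_0$ cannot be lowered in general.

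### 4.4. Comparison and Discussion

The shortest earlier route we know combines the analysis of levelable functions in [6] with the general reduction of [5, 10, 13]. Three of its steps are removed or shortened here.

- **Levelable priors.** They are first classified in closed form [6, Appendices A–C]. We only inspect the two brackets of (4).
- **Binary energy.** It is derived by iterated summation of differences, with boundary terms [13, Section 2], [6, Appendix G]. Here (5) holds by definition.
- **Nesting.** It is enforced by infinite arcs [7] or by an unspecified large constant [13], so a local value requires a further argument. Proposition 2 gives that value, nesting and optimality at once.

For the weaker statement with infinite arcs, the known proofs are already short, and our gain is limited to the first two points.

The closed form of [6, Proposition 5] is now a consequence. Apply (5) and (6) to a single prior satisfying A1, and write $-2ab=|a-b|-a-b$. For some functions $D,D'$ this gives

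$$U(k,l)=D(k)+D'(l)+\tfrac12\sum_\lambda c_{st}(\lambda,\lambda)\,|\mathbb 1_{k\le\lambda}-\mathbb 1_{l\le\lambda}|.$$

If $U$ is symmetric, averaging with the formula for $U(l,k)$ makes $D=D'$.

## 5. The Case of Convex Levelable Energies

A levelable energy, with cliques of any order, can be written with set functions $F_\lambda$ as

$$E(u)=C+\sum_\lambda F_\lambda(\{s:u_s\le\lambda\}).$$

Under convexity, no penalty is needed.

**Proposition 3.** *Suppose that $E$ is levelable, and convex in each $u_s$ when the other pixels are fixed. Choose any minimizer $X_\lambda$ of each $F_\lambda$, and put $X_{L-1}=S$. Then $\hat u_s=\min\{k:s\in X_k\}$ defines a global minimizer of $E$.*

The proof is in Appendix D. Up to a constant, $F_\lambda$ is the restriction of $E$ to images with values in $\{\lambda,\lambda+1\}$. For an energy (1) whose priors satisfy A1, the Theorem with two grey levels therefore finds $X_\lambda$ by a cut on $|S|+2$ nodes.

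## 6. Conclusion

Exact minimization by a cut, for levelable and convex priors alike, follows from the sign of (4) and the cost of filling a gap. The same argument repairs the penalty thresholds of [6]. We have not addressed the simulated annealing scheme of [6, Section 5.3], which is a separate algorithm.

## Appendix

### A. Proof of Proposition 1

Under A2, $c_{st}(\lambda,\mu)=V(d+1)-2V(d)+V(d-1)\ge0$, where $d=\lambda-\mu$.

Under A1, moving the first argument from $\lambda$ to $\lambda+1$ changes only the term $\nu=\lambda$ of Definition 1. So $U(\lambda+1,l)-U(\lambda,l)$ depends on $l$ only through $\mathbb 1_{\lambda<l}$. For $\mu\ne\lambda$, the two brackets of (4) are therefore equal. For $\mu=\lambda$, the first is non-negative and the second is non-positive, because $U(k,l)\ge U(l,l)$. □

### B. Proof of Proposition 2

Let $a_s^\lambda$ be the coefficient of $x_s^\lambda$ in $T$. The array of the image defining $W_s(k)$ is zero outside column $s$, so $B$ vanishes on it. By (5) and (6),

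$$W_s(k)=T(0)+\sum_{\lambda\ge k}a_s^\lambda.$$

Filling the gap (2) thus changes $T$ by $a_s^j+\dots+a_s^{k-1}=W_s(j)-W_s(k)\le\alpha_0$. It does not lower $B$, whose coefficients are non-negative by Proposition 1. Filling all $N(x)$ gaps gives

$$E(\rho(x))=Q\big(\chi(\rho(x))\big)\le Q(x)+\alpha_0N(x).\qquad\square$$

### C. Proof of the Theorem

(a) Put a node $i=(s,\lambda)$ on the source side when $x_i=1$. By (3), (6) and the identity $-x_ix_j=x_i(1-x_j)-x_i$, the function $E_\alpha$ is a constant plus terms of two kinds.

- A term $w\,x_i(1-x_j)$, with $w=\alpha$ or $w=c_{st}(\lambda,\mu)$, is the cost of an arc $i\to j$ of capacity $w\ge0$.
- A term $b\,x_i$ with $b\ge0$ is the cost of an arc of capacity $b$ from $i$ to the sink. If $b<0$, it is, up to a constant, the cost of an arc of capacity $-b$ from the source to $i$.

The statement on levelable priors is the second part of Proposition 1.

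(b) Let $x$ minimize $E_\alpha$ and let $u$ minimize $E$. By Proposition 2 and (5),

$$E(\rho(x))+(\alpha-\alpha_0)N(x)\ \le\ E_\alpha(x)\ \le\ E_\alpha(\chi(u))=E(u)\ \le\ E(\rho(x)).$$

Hence $N(x)=0$ and equality holds throughout. So $x=\chi(\rho(x))$, the image $\rho(x)$ minimizes $E$, and $\chi(u)$ minimizes $E_\alpha$. □

### D. Proof of Proposition 3

Let $\lambda\le L-3$ and $P\subseteq R\subseteq S\setminus\{s\}$. Consider the image equal to $\lambda$ on $P$, to $\lambda+1$ on $(R\setminus P)\cup\{s\}$, and to $\lambda+2$ elsewhere. Lowering $u_s$ by one only adds $s$ to the level set $P$. Raising it by one only removes $s$ from the level set $R\cup\{s\}$. By convexity the two changes of $E$ have a non-negative sum, that is,

$$F_{\lambda+1}(R\cup\{s\})-F_{\lambda+1}(R)\le F_\lambda(P\cup\{s\})-F_\lambda(P).$$

Let $X$ minimize $F_\lambda$ and let $Y$ minimize $F_{\lambda+1}$. Start from $P=X\cap Y$ and $R=Y$, and add the sites of $X\setminus Y$ to both sets one at a time. Summing the inequalities gives

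$$F_{\lambda+1}(X\cup Y)-F_{\lambda+1}(Y)\le F_\lambda(X)-F_\lambda(X\cap Y)\le0.$$

So $X\cup Y$ minimizes $F_{\lambda+1}$. By induction, $X_0\cup\dots\cup X_\lambda=\{s:\hat u_s\le\lambda\}$ minimizes $F_\lambda$ for every $\lambda$. Thus $\hat u$ minimizes every term of $E$. □

## References

1. F. Bach, "Submodular functions: from discrete to continuous domains," *Mathematical Programming*, Vol. 175, pp. 419–459, 2019.
2. Y. Boykov, O. Veksler, and R. Zabih, "Markov random fields with efficient approximations," in *Proceedings of CVPR*, 1998, pp. 648–655.
3. A. Chambolle, "Total variation minimization and a class of binary MRF models," in *Proceedings of EMMCVPR*, LNCS 3757, 2005, pp. 136–152.
4. N. Chancellor, "Domain wall encoding of discrete variables for quantum annealing and QAOA," *Quantum Science and Technology*, Vol. 4, 045004, 2019.
5. J. Darbon, "Global optimization for first order Markov random fields with submodular priors," *Discrete Applied Mathematics*, Vol. 157, No. 16, pp. 3412–3423, 2009.
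6. J. Darbon and M. Sigelle, "Image restoration with discrete constrained total variation. Part II: Levelable functions, convex priors and non-convex cases," *Journal of Mathematical Imaging and Vision*, Vol. 26, pp. 277–291, 2006.
7. H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 25, No. 10, pp. 1333–1336, 2003.
8. V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 26, No. 2, pp. 147–159, 2004.
9. J.-C. Picard and H. D. Ratliff, "Minimum cuts and related problems," *Networks*, Vol. 5, No. 4, pp. 357–370, 1975.
10. D. Schlesinger and B. Flach, "Transforming an arbitrary MinSum problem into a binary one," Technical Report TUD-FI06-01, Dresden University of Technology, 2006.
11. D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, Vol. 26, No. 2, pp. 305–321, 1978.
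12. T. Zaborniak and U. Stege, "Discrete quadratic model QUBO solution landscapes," arXiv:2305.00568, 2023.
13. B. Zalesky, "Efficient determination of Gibbs estimators with submodular energy functions," arXiv:math/0304041, 2003.
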